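\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\xf}{x_{\mathrm f}}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of strict dissipativity]{A short proof of a strict dissipativity theorem for discrete-time port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider state transitions with minimal energy supply for nonlinear discrete-time port-Hamiltonian systems with quadratic Hamiltonian, given in difference and differential representation. Sarkar, Singh, Schaller and Worthmann showed that this problem is strictly dissipative with respect to the set of lossless states, provided that optimal trajectories stay in a region where the dissipation dominates the squared distance to that set. We give a short, self-contained proof. One quadratic identity yields the energy balance. Under a constant rank condition, one application of the inverse function theorem yields the distance estimate on every bounded set. Under a reachability assumption, a turnpike estimate follows, with a constant that depends on the initial state. We show by an example that this constant need not be uniform on compact sets, contrary to the original statement. It is uniform if the inputs and the transfer times are bounded.
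\end{abstract}
\maketitle

\section{Introduction}
The energy supplied to a port-Hamiltonian (pH) system is either stored or dissipated. Between fixed endpoints, minimizing the supply therefore means minimizing the dissipation, and optimal trajectories should prefer states at which no energy is lost. In continuous time, this was made precise through strict dissipativity and turnpike properties by Schaller et al.~\cite{Schaller} for linear systems and by Karsai~\cite{Karsai} for nonlinear ones. Sarkar, Singh, Schaller and Worthmann~\cite{SSSW} carried the theory over to discrete time, using the difference and differential representation (DDR) of~\cite{Monaco,Moreschini}. Their main theorem \cite[Theorem~9]{SSSW} gives strict dissipativity for quadratic Hamiltonians under Assumption~\ref{as:source} below. They deduce from it a turnpike theorem \cite[Theorem~15]{SSSW}.

The proof in~\cite{SSSW} imports its two main ingredients. The energy balance comes from the discrete gradient calculus of~\cite{Moreschini}, supplemented by an invertibility lemma. The distance estimate is \cite[Lemma~5]{Karsai}. Its proof uses the constant rank theorem, tangent and normal spaces, the existence and differentiability of the nearest-point projection onto a $C^2$ manifold~\cite{Dudek,Leobacher}, and a Taylor expansion in the normal directions. We know of no other proof of the theorem.\footnote{A 2026 sequel on predictive control, cited in~\cite{Pan}, was not available to us. Statement numbers in~\cite{SSSW,Karsai} refer to the arXiv versions.}

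In this note, we prove \cite[Theorem~9]{SSSW} in full, together with both ingredients, from linear algebra and the inverse function theorem. The main saving is that an upper bound on the distance to a set requires only \emph{some} nearby point of the set, not the nearest one. Such a point can be written down directly. This removes the projection theory and lowers the required smoothness from $C^2$ to $C^1$. In addition, a single identity gives both the invertibility and the energy balance.

The tools are classical. The identity is the one which shows that the Cayley transform of a dissipative matrix is a contraction. Our change of coordinates is the first step in the usual proof of the constant rank theorem, and error bounds under constant rank conditions are well known in mathematical programming, see, e.g.,~\cite{Minchenko}. For the turnpike estimate we use, as does~\cite{SSSW}, the standard comparison with a trajectory that waits at a steady state, see~\cite{FG}.

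The turnpike theorem needs a correction. As stated in~\cite{SSSW}, it provides one constant for each compact set of initial states that satisfy a reachability condition, and this is false in general. The argument given there yields one constant for each initial state. We prove that version without the compactness assumption of~\cite{SSSW}, and we give additional conditions under which the constant is uniform.

Section~\ref{se:prelim} fixes the setting. Sections~\ref{se:energy} and~\ref{se:distance} supply the two ingredients, which are combined in Section~\ref{se:main}. Section~\ref{se:examples} contains two examples, including the counterexample, and Section~\ref{se:conclusion} concludes.\medskip

\noindent{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $Dg_x$ for the derivative of $g$ at $x$. The Moore--Penrose inverse of a matrix $A$ is $A^\dagger$. Thus $A^\dagger AA^\dagger=A^\dagger$, and $I-A^\dagger A$ is the orthogonal projector onto $\ker A$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

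\section{Preliminaries and problem description}\label{se:prelim}
Let $H(x)=\frac12x^\top Qx$ with $Q=Q^\top>0$, and let $B\in\R^{n\times m}$. For $x\in\R^n$, let $J(x)=-J(x)^\top$ and $R(x)=R(x)^\top\ge0$ be $n\times n$ matrices. Put
\[
J_\pm(x):=I\pm\tfrac12\big(J(x)-R(x)\big)Q,\qquad
F(x):=J_-(x)^{-1}J_+(x)x,\qquad
g(x):=R(x)^{1/2}QJ_-(x)^{-1}x .
\]
The inverse exists by Lemma~\ref{le:energy} below. The set of lossless states is $\M:=g^{-1}(0)$. It contains the origin.

The DDR system has dynamics $x_{k+1}=F(x_k)+Bu_k$ and output $Y(x,u)=B^\top QF(x)+\frac12B^\top QBu$. The energy supplied in one step is $l(x,u):=u^\top Y(x,u)$. Fix constraint sets $\X\subset\R^n$, $\UU\subset\R^m$ and a terminal state $\xf\in\X$. For $x_0\in\X$ and $N\ge1$, the optimal control problem of~\cite{SSSW}, where $m=1$, is
\begin{equation}\label{eq:ocp}\tag{OCP}
\min_{u_0,\dots,u_{N-1}\in\UU}\ \sum_{k=0}^{N-1}l(x_k,u_k)
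\qquad\text{s.t.}\qquad x_{k+1}=F(x_k)+Bu_k\in\X,\quad x_N=\xf .
\end{equation}
A trajectory satisfying these constraints is called \emph{feasible}, and $N$ is its \emph{length}.

\begin{definition}
Problem~\eqref{eq:ocp} is strictly dissipative with respect to $\M$ if there are a storage function $S:\X\to[0,\infty)$ and $\alpha\in\mathcal K_\infty$ such that every optimal pair $(x^*,u^*)$ satisfies
\[
S(x^*_{k+1})-S(x^*_k)\le l(x_k^*,u_k^*)-\alpha\big(\dist(x_k^*,\M)\big),\qquad 0\le k<N .
\]
\end{definition}

We say that the \emph{distance estimate} holds on a set $V\subset\R^n$ if, for some $c>0$,
\begin{equation}\label{eq:dist}
c\,\dist(x,\M)\le\|g(x)\|\qquad\text{for all }x\in V .
\end{equation}
The hypothesis of the main theorem of~\cite{SSSW} can now be stated.

\begin{assumption}[{\cite[Assumption~8]{SSSW}}]\label{as:source}\leavevmode
\begin{enumerate}
\item[1)] The map $g$ is $C^2$.
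\item[2)] On an open neighborhood of $\M$, the dimension of $\ker Dg_x$ is a constant $s$ with $0<s<n$.
\item[3)] All optimal trajectories stay in an open set $V\supset\M$ on which the distance estimate holds and whose points have a unique nearest point in $\M$.
\end{enumerate}
\end{assumption}

Our task is to derive strict dissipativity from this assumption. Since part~3) postulates~\eqref{eq:dist}, we also prove that sets $V$ satisfying~\eqref{eq:dist} exist. This is the step for which~\cite{SSSW} invokes~\cite{Karsai}.

\section{Energy balance}\label{se:energy}

\begin{lemma}\label{le:energy}
For all $x\in\R^n$ and $u\in\R^m$, the matrix $J_-(x)$ is invertible and
\begin{equation}\label{eq:balance}
H\big(F(x)+Bu\big)-H(x)=l(x,u)-\|g(x)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$ and omit it from the matrices. Expanding the squares and using $J=-J^\top$ gives, for every $z\in\R^n$,
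\begin{equation}\label{eq:cayley}
H(J_+z)-H(J_-z)=(Qz)^\top(J-R)Qz=-\|R^{1/2}Qz\|^2 .
\end{equation}
If $J_-z=0$, then $J_+z=2z$, so \eqref{eq:cayley} gives $H(2z)\le0$ and hence $z=0$. Thus $J_-$ is invertible. Now take $z=J_-^{-1}x$. Since $J_+=2I-J_-$ commutes with $J_-^{-1}$, identity~\eqref{eq:cayley} becomes $H(F(x))-H(x)=-\|g(x)\|^2$. Adding $H(F(x)+Bu)-H(F(x))=l(x,u)$ proves~\eqref{eq:balance}.
\end{proof}

\section{Distance estimate}\label{se:distance}
If $g(x)=Ax$ is linear, then $x-A^\dagger g(x)\in\M$, and so $\dist(x,\M)\le\|A^\dagger g(x)\|$. Under a constant rank condition, the same argument works locally after one change of coordinates.

\begin{lemma}\label{le:dist}
Let $g$ be $C^1$, and let $Dg$ have constant rank on a neighborhood of $\M$. Then every $p\in\M$ has an open neighborhood on which
\begin{equation}\label{eq:local}
\dist(x,\M)\le2\,\|(Dg_p)^\dagger g(x)\| .
\end{equation}
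Consequently, the distance estimate holds
\begin{enumerate}
\item[(a)] on every bounded set, and
\item[(b)] on an open neighborhood of $\M$, with $c=\sigma/2$, if the nonzero singular values of $Dg_p$ are at least $\sigma>0$ for all $p\in\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A:=Dg_p$, $P:=I-A^\dagger A$ and
\[
\Phi(x):=A^\dagger g(x)+P(x-p),\qquad\text{so that}\qquad \Phi(p)=0,\quad D\Phi_p=I,\quad (I-P)\Phi=A^\dagger g .
\]
By the inverse function theorem, $\Phi$ has a local $C^1$ inverse $\Psi$ with $\Psi(0)=p$, defined on an open ball $W$ centered at $0$. Shrink $W$ so that $\|D\Psi\|\le2$ on $W$ and $Dg$ has the rank of $A$ on $\Psi(W)$. On $\Psi(W)$, the matrix $A^\dagger Dg=(I-P)D\Phi$ also has the rank of $A$. Therefore $\ker(A^\dagger Dg)=\ker Dg$ there.

Let $x=\Psi(y)$ with $y\in W$. The map $A^\dagger g=(I-P)\Phi$ vanishes along the curve $t\mapsto\Psi(tPy)$, $0\le t\le1$. The velocity of this curve thus lies in $\ker(A^\dagger Dg)=\ker Dg$, so $g$ is constant along it. As the curve starts at $p$, its endpoint $\Psi(Py)$ lies in $\M$. Hence
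\[
\dist(x,\M)\le\|\Psi(y)-\Psi(Py)\|\le2\|(I-P)y\|=2\|A^\dagger g(x)\| .
\]

For (a), note that the distance estimate holds near every point of $\R^n$: by~\eqref{eq:local} at points of $\M$, and by continuity elsewhere. Finitely many such neighborhoods cover a bounded set. For (b), take the union of the neighborhoods $\Psi(W)$ over $p\in\M$ and use $\|(Dg_p)^\dagger\|\le1/\sigma$.
\end{proof}

\begin{remark}
Part (b) is the estimate of \cite[Lemma~5]{Karsai}, which also assumes a lower bound on the singular values. The proof above shows in passing that $\M\cap\Psi(W)=\Psi(W\cap\ker A)$. So $\M$ is a manifold of dimension $\dim\ker A$, as smooth as $g$. The further conclusion of~\cite{Karsai} that nearest points are unique is never needed.
\end{remark}

\section{Dissipativity and turnpike}\label{se:main}
We now prove the main theorem. Case (a) is \cite[Theorem~9]{SSSW}.

\begin{theorem}\label{th:diss}
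Suppose that the optimal trajectories of~\eqref{eq:ocp} stay in a set $V$ on which~\eqref{eq:dist} holds. Then~\eqref{eq:ocp} is strictly dissipative with respect to $\M$, with storage function $H$ and $\alpha(r)=c^2r^2$. In particular, this is so if
\begin{enumerate}
\item[(a)] Assumption~\ref{as:source} holds, or
\item[(b)] $g$ is $C^1$, $Dg$ has constant rank near $\M$, and the optimal trajectories stay in a bounded set.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:balance} and~\eqref{eq:dist}, every optimal pair satisfies
\[
H(x^*_{k+1})-H(x^*_k)=l(x_k^*,u_k^*)-\|g(x_k^*)\|^2\le l(x_k^*,u_k^*)-c^2\dist(x_k^*,\M)^2 .
\]
The set $V$ is given by part~3) of the assumption in case (a), and by Lemma~\ref{le:dist}(a) in case (b).
\end{proof}

We turn to the turnpike estimate
\begin{equation}\label{eq:turnpike}
\sum_{k=0}^{N-1}\dist(x_k^*,\M)^2\le C .
\end{equation}
The lossless steady states form the set
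\[
\M_{\rm opt}:=\{\bar x\in\M\mid F(\bar x)+B\bar u=\bar x\text{ for some }\bar u\in\UU\}.
\]
This agrees with the definition in~\cite{SSSW}, because $F(x)-x=J(x)QJ_-(x)^{-1}x$ on $\M$. We call a feasible trajectory of any length a \emph{reference trajectory} if it visits $\M_{\rm opt}$. Let $\CC$ be the set of initial states that have a reference trajectory. It is denoted by $\CC(\M_{opt},x_N)$ in~\cite{SSSW}. Finally, the energy dissipated along a trajectory $\xi$ of length $L$ is
\[
E(\xi):=\sum_{k=0}^{L-1}\|g(\xi_k)\|^2 .
\]

\begin{theorem}\label{th:turnpike}
Let $X_0\subset\CC$. Suppose that the optimal trajectories starting in $X_0$ stay, for all horizons, in a set $V$ on which~\eqref{eq:dist} holds, as they do under Assumption~\ref{as:source}.
\begin{enumerate}
\item[(i)] For each $x_0\in X_0$ there is a constant $C$ such that~\eqref{eq:turnpike} holds for all $N$ and all optimal trajectories starting at $x_0$.
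\item[(ii)] Let $X_0$ be bounded, and let its points have reference trajectories of uniformly bounded length. Then one constant serves for all of $X_0$, provided that
\begin{enumerate}
\item[(a)] $\UU$ is bounded, or
\item[(b)] $E$ is bounded on these reference trajectories, and the optimal trajectories starting in $X_0$ stay in one bounded set.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:balance}, a feasible trajectory $x$ has cost $H(\xf)-H(x_0)+E(x)$. So the optimal trajectories of length $N$ are those minimizing $E$. Let $e_N$ be their common value of $E$, with $e_N:=0$ if there are none.

Let $\xi$ be a reference trajectory of length $L$ starting at $x_0$. Waiting at its steady state extends $\xi$ to a feasible trajectory of any length $N\ge L$ and does not change $E$. Hence, for every $N$,
\begin{equation}\label{eq:max}
c^2\sum_{k=0}^{N-1}\dist(x_k^*,\M)^2\le e_N\le\max\{e_1,\dots,e_{L-1},E(\xi)\},
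\end{equation}
which proves (i).

For (ii), let $\bar L$ bound the lengths. Setting $u=0$ in~\eqref{eq:balance} gives $\|g\|^2\le H$ and $H\circ F\le H$. By the first inequality, a trajectory of length at most $\bar L$ in a bounded set $K$ has $E\le\bar L\sup_KH$. This bounds the maximum in~\eqref{eq:max} uniformly in case (b). By the second inequality, the norm $\sqrt H$ grows by at most $\sup_{u\in\UU}\sqrt{H(Bu)}$ in each step. So in case (a), all trajectories of length at most $\bar L$ starting in $X_0$ lie in one bounded set, and the same bound applies to every term of the maximum.
\end{proof}

\begin{remark}\label{re:uniform}
Besides Assumption~\ref{as:source}, \cite[Theorem~15]{SSSW} assumes that the optimal trajectories starting in any given compact set stay in a compact subset of $V\subset\X$ \cite[Assumption~14]{SSSW}. It asserts~\eqref{eq:turnpike} with one constant for each compact $X_0\subset\CC$. However, the transfer times and the transfer cost in its proof depend on $x_0$. That proof therefore gives the conclusion of (i), for which we did not need the additional assumption. If these quantities are assumed to be bounded over $X_0$, one obtains (ii)(b). Proposition~\ref{pr:counter} shows that some such hypothesis is necessary.
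\end{remark}

\section{Examples}\label{se:examples}
The first example shows the use of allowing sets $V$ that do not contain $\M$. The second shows that Theorem~\ref{th:turnpike}(i) cannot be made uniform on compact sets.\smallskip

{\it Example 1:} For the nonlinear system in \cite[Example~2]{SSSW}, with $x=(a,b)^\top$, one has
\[
g(x)=\rho(x)\begin{bmatrix}2a+b\\0\end{bmatrix},\qquad \rho(x)=\frac{8\|x\|^2+2}{16\|x\|^4+8\|x\|^2+7}.
\]
Thus $\M$ is the line $2a+b=0$, and $\|g(x)\|=\sqrt5\,\rho(x)\dist(x,\M)$. Since $\rho(x)\to0$ as $\|x\|\to\infty$, the distance estimate fails on every open set containing $\M$. So part~3) of Assumption~\ref{as:source} is not satisfied. The estimate does hold on every bounded set. Hence Theorem~\ref{th:diss}, and Theorem~\ref{th:turnpike} for initial states in $\CC$, apply whenever the optimal trajectories in question stay in one bounded set.\smallskip

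{\it Example 2:} Write $x=(v,w)\in\R\times\mathbb C\cong\R^3$ and $\tau(x):=v^2(1-\operatorname{Re}w)$. Let $Q=I$, $\X=\R^3$, $\UU=[-1,1]$, and
\[
J(x)=2\tau(x)\begin{bmatrix}0&0&0\\0&0&-1\\0&1&0\end{bmatrix},\qquad
R=\begin{bmatrix}2&0&0\\0&0&0\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad
\xf=\begin{bmatrix}0\\1\\0\end{bmatrix}.
\]

\begin{proposition}\label{pr:counter}
This system satisfies Assumption~\ref{as:source} and the compactness assumption recalled in Remark~\ref{re:uniform}. The compact set $X_0:=\{(0,e^{i\varphi})\mid0\le\varphi\le\pi/2\}$ is contained in $\CC$. Nevertheless, no constant $C$ satisfies~\eqref{eq:turnpike} for all $N$ and all optimal trajectories starting in $X_0$.
\end{proposition}
\begin{proof}
We have $J_-(x)=\operatorname{diag}(2,1-i\tau(x))$ and $J_+(x)=\operatorname{diag}(0,1+i\tau(x))$ on $\R\times\mathbb C$. Hence
\[
g(x)=(v/\sqrt2,\,0),\qquad F(x)+Bu=\big(u,\ e^{2i\arctan\tau(x)}w\big).
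\]
So $g$ is linear, $\M$ is the plane $v=0$, and Assumption~\ref{as:source} holds with $s=2$ and $V=\R^3$. The compactness assumption holds because $|v_k|\le1$ for $k\ge1$ and $|w_k|=|w_0|$. Every point of $\M$ is a steady state for $u=0$, so $X_0\subset\M=\M_{\rm opt}$. Starting from $(0,e^{i\varphi_0})\in X_0$, we have $w_k=e^{i\varphi_k}$, where
\[
v_{k+1}=u_k,\qquad \varphi_{k+1}=\varphi_k+2\arctan\big(v_k^2(1-\cos\varphi_k)\big).
\]

We first show that $\xf$ is reachable. For $\varphi_0=0$ the initial state is $\xf$, so let $\varphi_0>0$. For $k\ge1$, the value $v_k\in[-1,1]$ can be chosen freely. As long as $\varphi_k\in[\varphi_0,3\pi/2]$, this choice allows any increment of the angle in $[0,2\arctan(1-\cos\varphi_0)]$. We can thus arrange $\varphi_k=3\pi/2$ and $v_k=1$ for some $k$. Then $\varphi_{k+1}=2\pi$, and $u_k=0$ gives $x_{k+1}=\xf$. Therefore $X_0\subset\CC$. For $N=k+1$, the feasible controls form a nonempty compact set and the cost is continuous, so an optimal trajectory exists.

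Now consider any feasible trajectory with $\varphi_0>0$. Its angles are nondecreasing and end at a multiple of $2\pi$, so $\varphi_N\ge2\pi$. From $\arctan t\le t$ for $t\ge0$ and $2(1-\cos\varphi)\le\varphi^2$ we get
\[
\varphi_{k+1}-\varphi_k\le v_k^2\varphi_k^2\le v_k^2\varphi_k\varphi_{k+1}.
\]
Consequently,
\[
\sum_{k=0}^{N-1}\dist(x_k,\M)^2=\sum_{k=0}^{N-1}v_k^2\ge\sum_{k=0}^{N-1}\Big(\frac1{\varphi_k}-\frac1{\varphi_{k+1}}\Big)\ge\frac1{\varphi_0}-\frac1{2\pi}.
\]
The right-hand side tends to infinity as $\varphi_0\downarrow0$.
\end{proof}

\section{Conclusion}\label{se:conclusion}
The strict dissipativity theorem of~\cite{SSSW}, including the distance estimate behind it, rests only on the identity~\eqref{eq:cayley} and the inverse function theorem. Under the same assumption, the turnpike estimate holds for each initial state from which the target can be reached through a lossless steady state. Uniformity over compact sets of initial states requires a further hypothesis, such as bounded inputs and bounded transfer times.

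\begin{thebibliography}{10}

\bibitem{Schaller}
M.~Schaller, F.~Philipp, T.~Faulwasser, K.~Worthmann, and B.~Maschke, ``Control of port-Hamiltonian systems with minimal energy supply,'' {\em European Journal of Control}, vol.~62, pp.~33--40, 2021.

\bibitem{Karsai}
A.~Karsai, ``Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply,'' {\em Mathematics of Control, Signals, and Systems}, vol.~36, pp.~707--728, 2024. arXiv:2301.09094.

\bibitem{SSSW}
A.~Sarkar, V.~K. Singh, M.~Schaller, and K.~Worthmann, ``Energy-optimal control of discrete-time port-Hamiltonian systems,'' arXiv:2509.01345, 2025.

\bibitem{Monaco}
S.~Monaco and D.~Normand-Cyrot, ``Discrete-time state representations, a new paradigm,'' in {\em Perspectives in Control: Theory and Applications}, pp.~191--203, Springer London, 1998.

\bibitem{Moreschini}
A.~Moreschini, {\em Modeling and control of discrete-time and sampled-data port-Hamiltonian systems}. PhD thesis, Universit\`a degli Studi di Roma La Sapienza, 2021.

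\bibitem{Dudek}
E.~Dudek and K.~Holly, ``Nonlinear orthogonal projection,'' {\em Annales Polonici Mathematici}, vol.~59, pp.~1--31, 1994.

\bibitem{Leobacher}
G.~Leobacher and A.~Steinicke, ``Existence, uniqueness and regularity of the projection onto differentiable manifolds,'' {\em Annals of Global Analysis and Geometry}, vol.~60, pp.~559--587, 2021.

\bibitem{Pan}
G.~Pan, O.~Molodchyk, M.~Itani, and T.~Faulwasser, ``Towards passivity-informed data-driven predictive control,'' arXiv:2611.12531, 2026.

\bibitem{Minchenko}
L.~Minchenko and S.~Stakhovski, ``On relaxed constant rank regularity condition in mathematical programming,'' {\em Optimization}, vol.~60, no.~4, pp.~429--440, 2011.

\bibitem{FG}
T.~Faulwasser and L.~Gr\"une, ``Turnpike properties in optimal control: An overview of discrete-time and continuous-time results,'' arXiv:2011.13670, 2020.

\end{thebibliography}
\end{document}
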